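# ON RISK ASSESSMENTS CONDITIONAL ON THE WHOLE DATA SET IN SCENARIO OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garatti and Campi showed that the risk of a scenario solution can be assessed conditionally on its complexity only with the help of extra information. We study conditioning on arbitrary observations, up to the whole data set, and determine its worst-case price: a factor $e$ in the confidence parameter for each active constraint. For convex programs with a unique solution and $N$ independent scenarios, we prove that an event occurs together with a failure of the corrected certificate with probability at most $\alpha$ times the largest probability that any distribution gives to that event. No nondegeneracy is assumed. As a consequence, every prior can be modified by a mass $\eta$ so that, for almost every data set, the risk is at most $[\lambda^* s+2\ln(7(s+1)/(\eta\beta))]/N$ with posterior probability at least $1-\beta$. Here $s$ is the number of distinct active scenarios, and $\lambda^*=3.146\ldots$ solves $\lambda-2=\ln\lambda$. For computable programs on a countable scenario space, the universal prior has this property without modification, with $\eta$ depending on the program and on $N$. Linear programs with $d\to\infty$ variables and $N=d^2$ scenarios show that neither the base $e$ nor the constant $\lambda^*$ can be lowered.

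**Key words.** scenario approach, conditional risk, posterior distribution, robust Bayesian analysis, universal prior

**MSC codes.** 90C15, 90C25, 62A01, 62C10

## 1. Introduction.

Let $\mathcal X\subseteq\mathbb R^d$ and $\mathcal X_\delta\subseteq\mathbb R^d$, $\delta\in\Delta$, be convex sets. With a finite set $S\subseteq\Delta$ of scenarios we associate the program

$$
\min_{x\in\mathcal X}\ c^Tx\quad\text{subject to}\quad x\in\bigcap_{\delta\in S}\mathcal X_\delta. \tag{1.1}
$$

*Assumption* 1.1 (existence and uniqueness). For every finite $S$, including $S=\emptyset$, program (1.1) has a solution. It becomes unique after minimizing in succession fixed convex functions $t_1,t_2,\ldots$, and is then denoted by $x^*(S)$. ⋆

This assumption is in force throughout. The space $\Delta$ is standard Borel, and the solution map and the sets defined from it are assumed measurable. The data $\delta_1,\ldots,\delta_N$ are independent with common distribution $\mathbb P$, and $x_N^*=x^*(\{\delta_1,\ldots,\delta_N\})$.

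DEFINITION 1.2 (violation and complexity). *The violation, or risk, of $x$ is $V_{\mathbb P}(x)=\mathbb P\{\delta:x\notin\mathcal X_\delta\}$. We abbreviate $V_{\mathbb P}(x_N^*)$ to $V_{\mathbb P}$. The active set of $S$ is*

$$B(S)=\{\delta\in S:\ x^*(S)\notin\operatorname{int}\mathcal X_\delta\},$$

*and the complexity is $s_N^*=|B(\{\delta_1,\ldots,\delta_N\})|$. Repeated scenarios count once.* ⋆

In many problems the active scenarios are exactly the *support constraints*, those whose removal changes the solution. Counting active scenarios lets us dispense with nondegeneracy. Remark 2.5 covers the other convention.

### 1.1. Revision of previous results.

Under standard conditions, the risk is dominated by a $\mathrm{Beta}(d,N-d+1)$ variable [5]. For $1\ll d\ll N$ it is therefore unlikely to be much larger than $d/N$.

The wait-and-judge theory [6] replaces $d$ with the observed complexity. For $k<N$, let

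$$
L_k(\epsilon)=\frac1N\sum_{M=k}^{N-1}\frac{\binom Mk}{\binom Nk}(1-\epsilon)^{M-N}, \tag{1.2}
$$

and put $L_N=0$. The certificate of [7, 9] declares, on seeing complexity $k$, that the risk is at most the root of $L_k(\epsilon)=1/\alpha$. It is wrong with probability at most $\alpha$. Its tightness is studied in [3, 13], and [3] determines the exact worst-case error probability of monotone certificates.

These statements average over data sets. Garatti and Campi [8] asked what can be said after the complexity has been seen. They proved that no nontrivial bound holds for all $\mathbb P$, and that a prior on the distribution of the complexity restores useful bounds. Calafiore [2] later expressed the law of the risk given the complexity through the distribution of the complexity at all sample sizes.

A user, however, sees all the data, and may act on any of their features. Section 2.2 of [8] points out that the posterior given the data requires a complete probabilistic model and prohibitive computations. A prior on the complexity is no substitute, as the next example shows.

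*Example* 1.3. Minimize $x\in[0,1]$ subject to $x\ge\delta_i$, and suppose one is certain that $\mathbb P$ is uniform on $[0,1]$. The complexity equals 1 almost surely, which is the most favorable case in [8]. Yet, given the observable event $E=\{\max_i\delta_i<1-\epsilon\}$, the risk exceeds $\epsilon$ with probability 1. ⋆

In this example $E$ has a much better explanation, namely the uniform distribution on $[0,1-\epsilon]$. Similarly, in Example 2.5 of [8], a prior weight of $10^{-7}$ on one alternative distribution repairs the conditional bound. We ask whether such alternatives always exist.

### 1.2. The result of this paper.

For $\alpha\in(0,1)$ and $k<N$, define $\epsilon_k(\alpha)\in(0,1)$ by

$$
L_k(\epsilon_k(\alpha))=e^k/\alpha, \tag{1.3}
$$

and put $\epsilon_N(\alpha)=1$. The root is unique because $L_k$ increases from $L_k(0)\le1$ to infinity. Thus (1.3) is the wait-and-judge certificate with $\alpha$ replaced by $\alpha e^{-k}$.

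Section 2 proves that, for every $\mathbb P$ and every event $E\subseteq\Delta^N$,

$$
\mathbb P^N\big(E\cap\{V_{\mathbb P}>\epsilon_{s_N^*}(\alpha)\}\big)\le\alpha\,\sup_{\mathbb Q}\mathbb Q^N(E), \tag{1.4}
$$

where $\mathbb Q$ ranges over all distributions on $\Delta$. Hence, however rare $E$ is, the certificate can fail conditionally on $E$ only for distributions that explain $E$ much worse than some other distribution does.

Moreover, a single explicit mixture of alternatives works for all $E$. Any prior that gives some weight to this mixture yields a bound conditional on the whole data set, and no posterior has to be computed.

For large $k$, the correction in (1.3) raises the certified risk from about $k/N$ to at most about $3.146\,k/N$. Section 3 shows that this loss is unavoidable in the worst case over programs. Section 4 exhibits priors to which the theory applies, and section 5 gives a numerical example.

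The counting of active sets in section 2 adapts the argument of [6], and the weights in (1.2) are those of [7, 9]. Judging confidence statements on observable subsets goes back to Buehler [1], and inequality (2.7) below has the form of the bounds in [10]. A factor $e$ also separates independence from exchangeability in Vovk's work on conformal prediction [14]. To our knowledge, (1.4), its posterior version and the matching lower bound are new.

## 2. Distribution of the violation conditional on the data.

Call a finite set $B$ a *basis* if $B(B)=B$, and let

$$D(B)=B\cup\{\delta:\ x^*(B)\in\operatorname{int}\mathcal X_\delta\}.$$

Every scenario in $D(B)$ is satisfied by $x^*(B)$.

LEMMA 2.1. *For all finite sets $S$ and $B$, we have $x^*(B(S))=x^*(S)$ and*

$$
B(S)=B\iff B\text{ is a basis and }B\subseteq S\subseteq D(B). \tag{2.1}
$$

*Proof.* Suppose that $x'=x^*(B(S))$ differs from $x=x^*(S)$. Then $x'$ is lexicographically better than $x$ for $(c^Tx,t_1,t_2,\ldots)$. By convexity, so is every point of the segment $(x,x']$. The points of this segment close to $x$ also satisfy the inactive constraints, which contradicts the optimality of $x$. This proves the first claim, and the forward implication follows from it.

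Conversely, if the right-hand side of (2.1) holds, then $x^*(B)$ is feasible for $S$. Hence $x^*(S)=x^*(B)$, and the active set of $S$ is $B$. □

We now describe the alternatives. Given $\mathbb P$, generate a random distribution $\mathbb Q$ as follows.

1. Draw $M$ uniformly from $\{0,\ldots,N-1\}$.
2. Draw $M$ scenarios from $\mathbb P$. Let $B$ be their active set and $k=|B|$.
3. Writing $\langle b\rangle$ for the unit mass at $b$, return

$$
\mathbb Q_B=\frac1N\sum_{b\in B}\langle b\rangle+\Big(1-\frac kN\Big)\mathbb P(\,\cdot\mid D(B)). \tag{2.2}
$$

If $\mathbb P(D(B))=0$, return $\mathbb P$ instead. We denote the law of the output by $K_N(\mathbb P,\mathrm d\mathbb Q)$. Under (2.2), the simulated solution has zero risk and its active scenarios are recurring events.

THEOREM 2.2. *Under Assumption* 1.1*, for every $\mathbb P$ and every measurable $f:\Delta^N\to[0,\infty)$,*

$$
\int f\,e^{-s_N^*}L_{s_N^*}(V_{\mathbb P})\,\mathrm d\mathbb P^N\le\int\!\Big(\int f\,\mathrm d\mathbb Q^N\Big)K_N(\mathbb P,\mathrm d\mathbb Q). \tag{2.3}
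$$

*Proof.* Let $a_m=m!\,e^m/m^m$, with $a_0=1$. This sequence is increasing, and $a_m\le e\sqrt m$ for $m\ge1$. Therefore

$$
\kappa_k:=\frac{N!}{(N-k)!}\,N^{-k}\Big(1-\frac kN\Big)^{N-k}=e^{-k}\frac{a_N}{a_{N-k}}\in\big[e^{-k},\,e\sqrt N\,e^{-k}\big]. \tag{2.4}
$$

Fix $k\le M<N$. Let $\mathcal B_k$ be the set of tuples $b=(b_1,\ldots,b_k)$ of distinct scenarios that form a basis with $\rho(b):=\mathbb P(D(b))>0$. For such a tuple put

$$p_i=\mathbb P(\{b_i\}\mid D(b)),\qquad h(b)=\prod_{i=1}^k\big(1+(N-k)p_i\big).$$

In any given sample, $m_i$ denotes the number of copies of $b_i$.

*The law of the simulated basis.* A sample with active set $\{b_1,\ldots,b_k\}$ has exactly $\prod_i m_i$ index sets of size $k$ that carry this set. Sum over index sets with weight $1/\prod_i m_i$ and use (2.1). For every function $\varphi\ge0$ of the active set $B$ of $M$ scenarios, this gives

$$
\mathbb E\big[\varphi(B)\mathbf 1_{\{|B|=k,\ \rho(B)>0\}}\big]=\binom Mk\int_{\mathcal B_k}\varphi(b)\,\rho(b)^{M-k}\,\mathbb E_b\Big[\prod_i m_i^{-1}\Big]\,\mathbb P^k(\mathrm db). \tag{2.5}
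$$

Here $\mathbb E_b$ refers to the sample formed by $b$ and $M-k$ independent draws from $\mathbb P(\cdot\mid D(b))$. The function $\prod_i m_i^{-1}$ is convex on $(0,\infty)^k$, and $\mathbb E_bm_i=1+(M-k)p_i$. By Jensen's inequality, the inner expectation is at least $1/h(b)$.

*The law of the data under $\mathbb Q_b$.* Let $\iota$ range over the injections of $\{1,\ldots,k\}$ into $\{1,\ldots,N\}$. For every sample of size $N$, the sum of $1/\prod_i m_i$ over those $\iota$ that satisfy $(\delta_{\iota(1)},\ldots,\delta_{\iota(k)})=b$ is at most 1. Furthermore,

$$\prod_i\mathbb Q_b(\{b_i\})=N^{-k}h(b),\qquad \mathbb Q_b\ge(1-k/N)\,\mathbb P(\cdot\mid D(b)).$$

It follows that

$$
\int f\,\mathrm d\mathbb Q_b^N\ge\frac{h(b)}{N^k}\Big(1-\frac kN\Big)^{N-k}\rho(b)^{k-N}\sum_\iota\int_{D(b)^{N-k}}\frac{f}{\prod_i m_i}\,\mathrm d\mathbb P^{N-k}, \tag{2.6}
$$

where $b$ occupies the positions $\iota$ and the other coordinates are integrated.

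*Conclusion.* Take $\varphi(b)=\int f\,\mathrm d\mathbb Q_b^N$ in (2.5) and insert (2.6). The factors $h(b)$ cancel, and the two integrals combine into one with respect to $\mathbb P^N$. By (2.1), a sample contributes to the term $\iota$ precisely when the positions $\iota$ list its active set and $\rho>0$. There are $k!\prod_i m_i$ such injections. The event $\{s_N^*=k,\ \rho=0\}$ is null, because $k<N$ and so at least one further scenario must fall in $D(b)$. Thus (2.5) is at least

$$
\kappa_k\frac{\binom Mk}{\binom Nk}\int_{\{s_N^*=k\}}f\,\rho^{M-N}\,\mathrm d\mathbb P^N .
$$

Finally, $\rho\le1-V_{\mathbb P}$, $M<N$, and $\kappa_k\ge e^{-k}$. Summing over $k\le M$ and averaging over $M$ gives (2.3). □

Taking $f=\mathbf 1_E$ proves (1.4), which has the following conditional form.

COROLLARY 2.3. *Let $\eta,\beta\in(0,1)$. If $\mathbb P^N(E)\ge\eta\sup_{\mathbb Q}\mathbb Q^N(E)>0$, then*

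$$\mathbb P^N\{V_{\mathbb P}\le\epsilon_{s_N^*}(\eta\beta)\mid E\}\ge1-\beta.$$

Next, let $\pi$ be a prior on the distributions on $\Delta$. As in [8], one draws $\mathbb P$ from $\pi$ and then the data from $\mathbb P^N$. We write $\mathrm P$ and $\mathrm E$ for the joint law and its expectation, and $\pi K_N=\int K_N(\mathbb P,\cdot)\,\pi(\mathrm d\mathbb P)$.

THEOREM 2.4. *Under Assumption* 1.1*, suppose that $\pi\ge\eta\,\pi K_N$ for some $\eta\in(0,1)$. Then, almost surely,*

$$
\mathrm E\big[L_{s_N^*}(V_{\mathbb P})\mid\delta_1,\ldots,\delta_N\big]\le e^{s_N^*}/\eta. \tag{2.7}
$$

*In particular, for every $\beta\in(0,1)$, almost surely,*

$$
\mathrm P\{V_{\mathbb P}\le\epsilon_{s_N^*}(\eta\beta)\mid\delta_1,\ldots,\delta_N\}\ge1-\beta. \tag{2.8}
$$

*Proof.* Integrate (2.3) against $\pi$ and use the hypothesis. This gives $\mathrm E[f\,e^{-s_N^*}L_{s_N^*}(V_{\mathbb P})]\le\eta^{-1}\mathrm E[f]$ for every nonnegative function $f$ of the data, which is (2.7). Markov's inequality gives (2.8). □

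*Remark* 2.5 (support constraints). Convexity was used only in Lemma 2.1, and that lemma is needed only almost surely. Let $B(S)$ instead consist of the scenarios whose removal, with all their copies, changes the solution, and let $D(B)=\{\delta:x^*(B)\in\mathcal X_\delta\}$. Assume nondegeneracy, meaning that $x^*(B(S))=x^*(S)$ almost surely at every sample size. Then $B(S)$ is the unique minimal subset of $S$ with the same solution, and this gives (2.1). The results of this section therefore also hold with this complexity, whether or not the program is convex. ⋆

*Remark* 2.6 (conditioning on less). Suppose that $f$ depends only on the active set, for instance through the solution. For $k\ge1$, replace (2.2) with the uniform distribution on $B$. A sample from it has active set $B$ with probability at least $1-ke^{-N/k}$. The inner expectation in (2.5) is nonincreasing in the sample size, so comparing (2.5) at sizes $M$ and $N$ gives (2.3) with $1-ke^{-N/k}$ in place of $e^{-k}$. For $N\gg k\ln k$, the exponential factor is thus the price of looking at the rest of the data. ⋆

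### 2.1. An easy formula for $\epsilon_k(\alpha)$.

Let

$$J(\lambda)=\lambda-2-\ln\lambda,$$

and let $\lambda^*=3.146\ldots$ be its zero in $(1,\infty)$.

PROPOSITION 2.7. *If $k+1\le\mu<N$, then*

$$
e^k/L_k(\mu/N)\le2\mu\,e^{-kJ(\mu/k)}, \tag{2.9}
$$

*where $kJ(\mu/k)$ is read as $\mu$ for $k=0$. Moreover, for all $k\le N$,*

$$
\epsilon_k(\alpha)\le\frac{\lambda^*k+2\ln(7(k+1)/\alpha)}{N}. \tag{2.10}
$$

*Proof.* Let $X$ be binomial with parameters $N$ and $\mu/N$. Summing over the position of the $(k+1)$st success turns (1.2) into

$$L_k(\mu/N)=\frac{\Pr\{X>k\}}{\mu\Pr\{X=k\}}.$$

A median of $X$ is at least $\lfloor\mu\rfloor$, so the numerator is at least $1/2$. Chernoff's bound gives $\Pr\{X=k\}\le e^{-\mu}(e\mu/k)^k$. This proves (2.9).

Now take $\mu=\lambda^*k+y$ with $y=2\ln(7(k+1)/\alpha)$. If $\mu\ge N$, there is nothing to prove. Otherwise, convexity of $J$ and $J'(\lambda^*)>0.68$ give $kJ(\mu/k)\ge0.68y$. Since $ye^{-0.18y}<2.1$, the right-hand side of (2.9) is at most $2(\lambda^*k+2.1)e^{-y/2}\le\alpha$. □

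The quantity $kJ(\mu/k)$ decreases in $k$ on $[0,\mu]$. Hence, if $s_N^*\le d$ and $d+1\le\lambda d<N$, Theorem 2.4 gives

$$
\mathrm P\{V_{\mathbb P}>\lambda d/N\mid\delta_1,\ldots,\delta_N\}\le\frac{2\lambda d}{\eta}\,e^{-dJ(\lambda)}. \tag{2.11}
$$

For $d\ll N$, the unconditional Beta bound has exponent $J(\lambda)+1$. The next section shows that the missing unit cannot be recovered.

## 3. Tightness of the evaluation.

THEOREM 3.1. *Fix $1<\lambda<\lambda_1$. For all sufficiently large $d$, with $N=d^2$, there exist a linear scenario program in $d$ variables with finite $\Delta$ and $s_N^*\le d$, a distribution $\mathbb P_0$, and a nonempty event $E$ with the following properties.*

(a) *On $E$, $s_N^*=d$ and $V_{\mathbb P_0}>\lambda d/N$.*

(b) *$\mathbb P_0^N(E)\ge d^{-10}e^{-d\max\{J(\lambda_1),0\}}\sup_{\mathbb Q}\mathbb Q^N(E)$.*

(c) *If $\lambda_1<\lambda^*$, there is $\gamma>0$, depending only on $\lambda$ and $\lambda_1$, such that for every $\mathbb Q$,*

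$$\mathbb Q^N\big(E\cap\{V_{\mathbb Q}\le\lambda d/N\}\big)\le e^{-\gamma d}\,\mathbb P_0^N(E).$$

We first draw the consequences. Parts (a) and (b) show that (1.4) is false with any base smaller than $e$ in (1.3). For priors, we obtain the following.

COROLLARY 3.2. *For this program, let $\pi$ be any prior with $\pi(\{\mathbb P_0\})=p>0$. Some data set of positive probability satisfies*

$$\mathrm P\{V_{\mathbb P}>\lambda d/N\mid\delta_1,\ldots,\delta_N\}\ge p\,d^{-10}e^{-d\max\{J(\lambda_1),0\}}.$$

*If $\lambda_1<\lambda^*$, this posterior probability is at least $1-e^{-\gamma d}/p$ for some data set of positive probability.*

*Proof.* We have $p\,\mathbb P_0^N(E)\le\mathrm P(E)\le\sup_{\mathbb Q}\mathbb Q^N(E)$. By (a)–(c), both bounds hold conditionally on $E$. Each therefore holds for at least one data set in $E$. □

Since $\lambda_1$ can be arbitrarily close to $\lambda$, the exponent in (2.11) is optimal. Below $\lambda^*$, the posterior can contradict the certificate almost with certainty. For large $d$, anyone who gives weight $1/2$ to $\mathbb P_0$ has data sets that make them nearly sure that the risk exceeds $3.14\,d/N$, however the other half of the prior is chosen.

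The proof uses a program that selects its active scenarios one at a time, with each selection determining a new random ranking of $\Delta$. To anticipate $j$ rankings, a distribution must produce $j$ prescribed scenarios exactly once each, and this costs a factor of about $e^{-j}$.

***Proof of Theorem* 3.1.** Choose $\zeta\in(0,1)$ with $\lambda<(1-\zeta)^2\lambda_1$, and put

$$I=J(\lambda_1)+1,\quad n=d^4,\quad r=d^6,\quad\theta=d^{-1/4},\quad v=\frac{\lambda d+1}{N},\quad\omega=e^{-d^{6/5}}.$$

Let $\mathbb P_0$ be uniform on $\Delta=\{1,\ldots,n\}$. All estimates below are for $d$ large in terms of $\lambda$ and $\lambda_1$.

*Step 1: the program.* A *word* is a sequence of distinct elements of $\Delta$. For each word $w$ of length less than $d$, draw a vector $u_w=(u_w(\delta))_{\delta\in\Delta}$. All entries of all vectors are independent standard exponential variables, and so they are almost surely distinct.

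We attach a number $g(w)\ge0$ to each word, starting from $g(\emptyset)=0$. Suppose that the words of length $j-1$ have received distinct numbers. For $\tau_j>0$, let $F_{\delta,j}$ be the piecewise linear function that interpolates the values

$$F_{\delta,j}(g(w))=g(w)^2+\tau_j\,e^{-u_w(\delta)}\mathbf 1_{\{\delta\notin w\}},\qquad |w|=j-1 .$$

It is extended linearly beyond the extreme nodes, and is constant when $j=1$. For $\delta\notin w$, set $g(w\delta)=F_{\delta,j}(g(w))$. The successive slopes of an interpolated parabola are strictly increasing. We can therefore choose $\tau_j$ so small that every $F_{\delta,j}$ is convex and the new numbers are distinct.

With $x_0=0$, define

$$\mathcal X=[0,\infty)^d,\qquad\mathcal X_\delta=\{x:\ x_j\ge F_{\delta,j}(x_{j-1}),\ j=1,\ldots,d\}.$$

Minimize $x_1$ and break ties by $x_2,\ldots,x_d$. The constraints are polyhedral, and Assumption 1.1 holds.

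Consider a sample with at least $d$ distinct values. Define its *path* recursively: $w_j$ minimizes $u_{w_1\cdots w_{j-1}}$ among the sampled values not yet chosen. Let $Y_j$ be this minimum. The solution is $x_j=g(w_1\cdots w_j)$, and the active set is $\{w_1,\ldots,w_d\}$. A scenario $\delta$ outside the sample is violated exactly when

$$u_{w_1\cdots w_{j-1}}(\delta)<Y_j\quad\text{for some }j. \tag{3.1}$$

Samples with fewer than $d$ distinct values have $s_N^*<d$.

Call a sample *simple* if its $N$ entries are distinct. For a simple sample, put $Z_j=(N-j+1)Y_j$. Let $E_0$ be the set of simple samples such that

$$\sum_{i>j}Z_i\ge\lambda_1(d-j),\qquad j=0,\ldots,d-1,$$

and let $E=E_0\cap\{V_{\mathbb P_0}>v\}$. Then (a) holds.

*Step 2: estimates along an unobserved part of the path.* Fix a simple sample. Suppose that $w_1,\ldots,w_j$ have been determined, while the vectors indexed by $w_1\cdots w_j$ and its extensions are still unobserved. Then $Z_{j+1},\ldots,Z_d$ are independent standard exponentials, and Chernoff's bound gives

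$$\Pr\{\text{the sample is in }E_0\}\le e^{-I(d-j)}. \tag{3.2}$$

Given $\mathbb Q$, call $\delta$ *light* if $\mathbb Q(\delta)\le\theta/N$. Call $\mathbb Q$ *diffuse* if its light scenarios have total mass at least $1-\theta$. We claim that, for diffuse $\mathbb Q$ and $j\le\zeta d$,

$$\Pr\{\text{the sample is in }E_0\text{ and }V_{\mathbb Q}\le v\}\le\omega. \tag{3.3}$$

To see this, reveal along the rest of the path only the entries that belong to sampled scenarios. On $E_0$ we have $\sum_{i>j}Y_i\ge\lambda_1(1-\zeta)d/N$. The unsampled scenarios satisfy (3.1) at some stage after $j$ independently of each other, each with probability $1-\exp(-\sum_{i>j}Y_i)$.

Let $W\le V_{\mathbb Q}$ be the mass of the light unsampled scenarios that do so. The light unsampled scenarios have mass at least $1-2\theta$. Hence the conditional mean $\bar W$ of $W$ is at least $(1-o(1))\lambda_1(1-\zeta)d/N$, and $v\le(1-\zeta)\bar W$. The summands of $W$ lie in $[0,\theta/N]$, so

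$$\Pr\{W\le v\}\le\exp\big(-\zeta^2N\bar W/(2\theta)\big)\le\omega.$$

This proves (3.3).

If $\mathbb Q$ is not diffuse, simple samples are very unlikely. Indeed, $y-\ln(1+y)\ge y\theta/4$ for $y\ge\theta$, and therefore

$$
\mathbb Q^N\{\text{simple}\}\le\frac{N!}{N^N}\prod_\delta(1+N\mathbb Q(\delta))=a_N\prod_\delta(1+N\mathbb Q(\delta))e^{-N\mathbb Q(\delta)}\le a_Ne^{-N\theta^2/4}\le\omega. \tag{3.4}
$$

*Step 3: the mean of $\mathbb P_0^N(E)$.* A finite sequence with nonnegative sum has a cyclic shift whose suffix sums are all nonnegative. Apply this to $(Z_i-\lambda_1)$. A fixed simple sample then belongs to $E_0$ with probability at least

$$\frac1d\Pr\Big\{\sum_{i=1}^dZ_i\ge\lambda_1d\Big\}\ge\frac1d\,e^{-\lambda_1d}\frac{(\lambda_1d)^{d-1}}{(d-1)!}\ge\frac{e^{-Id}}{e\lambda_1d^{3/2}}.$$

The distribution $\mathbb P_0$ is diffuse, and it produces a simple sample with probability at least $1/2$. Using (3.3) with $j=0$, we find that the mean over the vectors $u_w$ satisfies

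$$\mathbb E_u\big[\mathbb P_0^N(E)\big]\ge2d^{-8/5}e^{-Id}. \tag{3.5}$$

*Step 4: high moments for a fixed $\mathbb Q$.* The moment $\mathbb E_u[\mathbb Q^N(E_0)^r]$ is the probability that $r$ independent samples from $\mathbb Q^N$ all lie in $E_0$. Examine these samples in succession. For each simple one, reveal the full vectors $u_w$ along its path. They determine whether it lies in $E_0$, and they also determine its value of $V_{\mathbb Q}$.

At any time, the set $\mathcal T$ of words with revealed vectors is closed under taking prefixes and contains at most $r$ words of each length. Given the past, the unrevealed vectors are independent and have their original law.

If the next sample is simple, let $\ell\in\{0,\ldots,d\}$ be the smallest length for which $w_1\cdots w_\ell\notin\mathcal T$. Both $\ell$ and this word are determined by the sample and the past. Hence Step 2 applies with $j=\ell$.

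If $\ell=j\ge1$, the sample contains, exactly once each, the letters of some word of length $j-1$ in $\mathcal T$. For $k$ given letters with masses $q_1,\ldots,q_k$, this has probability

$$\frac{N!}{(N-k)!}\,q_1\cdots q_k\Big(1-\sum_iq_i\Big)^{N-k}\le\kappa_k,$$

because the maximum is attained at $q_i=1/N$. By (2.4), for all $j=0,\ldots,d$,

$$\Pr\{\text{simple},\ \ell=j\mid\text{past}\}\le e^2dr\,e^{-j}. \tag{3.6}$$

Put $A=e^2d(d+1)r$. By (3.2) and (3.6), the conditional probability that the next sample lies in $E_0$ is at most

$$e^2dr\sum_{j=0}^de^{-j-I(d-j)}\le Ae^{-d\min\{1,I\}}=:\beta_1.$$

Consequently $\mathbb E_u[\mathbb Q^N(E_0)^r]\le\beta_1^r$.

Suppose now that $\lambda_1<\lambda^*$, that is, $I<1$, and repeat the argument for $E_0\cap\{V_{\mathbb Q}\le v\}$. For diffuse $\mathbb Q$, use (3.3) when $\ell\le\zeta d$, and use (3.2) and (3.6) when $\ell>\zeta d$. For the other $\mathbb Q$, use (3.4). In both cases,

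$$\mathbb E_u\big[\mathbb Q^N(E_0\cap\{V_{\mathbb Q}\le v\})^r\big]\le\beta_2^r,\qquad\beta_2:=2Ae^{-Id-(1-I)\zeta d}.$$

By Markov's inequality, except with probability at most $2e^{-r}$ over $u$,

$$
\mathbb Q^N(E_0)\le e\beta_1\quad\text{and, if }I<1,\quad\mathbb Q^N(E_0\cap\{V_{\mathbb Q}\le v\})\le e\beta_2. \tag{3.7}
$$

*Step 5: all distributions at once.* Given any $\mathbb Q'$, let $\mathbb Q(\delta)$ be proportional to $\lceil nN\mathbb Q'(\delta)\rceil$. At most $(nN+1)^n\le e^{d^5}$ distributions $\mathbb Q$ arise in this way. Since $\mathbb Q'\le(1+1/N)\mathbb Q$, we have

$$(\mathbb Q')^N\le e\,\mathbb Q^N,\qquad V_{\mathbb Q}\le V_{\mathbb Q'}+1/N. \tag{3.8}$$

The bounds (3.7) hold for all these $\mathbb Q$ simultaneously, except with probability at most $2e^{d^5-r}\le\omega$. In view of (3.5), some realization of $u$ satisfies all of them and also

$$\mathbb P_0^N(E)\ge d^{-8/5}e^{-Id}.$$

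Fix this realization. By (3.8), every $\mathbb Q'$ satisfies $(\mathbb Q')^N(E)\le e^2\beta_1$. Since $A=O(d^8)$, this gives (b). If $I<1$, we also have $(\mathbb Q')^N(E\cap\{V_{\mathbb Q'}\le\lambda d/N\})\le e^2\beta_2$, which gives (c) with $\gamma=(1-I)\zeta/2$. □

### 3.1. The Beta formula is not a posterior.

Let $\sigma_N$ be the number of support constraints. Garatti and Campi [8] show that the $\mathrm{Beta}(\sigma_N,N-\sigma_N+1)$ bound fails conditionally on $\sigma_N$ for *some* distribution. For nondegenerate problems with nonzero risk, it fails conditionally on the data for *every* prior, and does so already at the level of the mean. Hill [11] found a related obstruction for order statistics.

PROPOSITION 3.3. *Let $N\ge d$. Suppose that, almost surely at each sample size, the support constraints alone determine the solution. If $\mathrm E[V_{\mathbb P}\mid\delta_1,\ldots,\delta_N]\le\sigma_N/(N+1)$ almost surely, then $V_{\mathbb P}=0$ almost surely.*

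*Proof.* A further scenario $\delta_{N+1}$ is not of support exactly when $x_N^*$ satisfies it. In that case the solution and the support constraints are unchanged. Exchangeability gives the known identity (cf. [3, eq. (8)])

$$\mathrm E\big[(1-V_{\mathbb P})\,\varphi(x_N^*,\sigma_N)\big]=\mathrm E\Big[\Big(1-\frac{\sigma_{N+1}}{N+1}\Big)\varphi(x_{N+1}^*,\sigma_{N+1})\Big].$$

There are at most $d$ support constraints [4], so we may take $\varphi(x,k)=\mathbf 1_G(x)/(1-k/(N+1))$. The hypothesis then gives $\mathrm P\{x_N^*\in G\}\le\mathrm P\{x_{N+1}^*\in G\}$ for all Borel sets $G$. Hence the two solutions have the same law.

Their costs are ordered, so they are equal almost surely. The same then holds for $t_1,t_2,\ldots$ in turn. By uniqueness, $x_N^*=x_{N+1}^*$ almost surely, and so $\mathrm E[V_{\mathbb P}]=0$. □

## 4. Priors that satisfy the condition.

The hypothesis of Theorem 2.4 can be met by an arbitrarily small change of beliefs.

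THEOREM 4.1. *Under Assumption* 1.1*, for every $N$, every prior $\pi_0$ and every $\eta\in(0,1)$, there is a prior $\pi\ge(1-\eta)\pi_0$ for which* (2.7) *and* (2.8) *hold.*

*Proof.* Let $\pi=(1-\eta)\sum_{j\ge0}\eta^j\pi_0K_N^j$. Then $\pi=(1-\eta)\pi_0+\eta\,\pi K_N$, and Theorem 2.4 applies. □

No event changes its probability by more than $\eta$. In particular, this is true of the prior on the complexity used in [8]. Corollary 3.2, with $\pi_0$ concentrated at $\mathbb P_0$, shows that no other modification achieves a better exponent for all programs.

The prior in Theorem 4.1 depends on the program. For digital data, a classical prior serves all computable programs at once.

Let $\Delta=\mathbb N$, and let $\Theta$ be the countable set of finitely supported distributions with rational weights. Levin's theorem [12, section 4.3] provides a lower semicomputable function $\mathbf m:\Theta\to(0,1]$, with sum at most 1, that dominates every other nonnegative such function up to a multiplicative constant. The *universal prior* is $\mathbf m$ normalized to have sum 1. It favors distributions that have short descriptions. We call a program *computable* if the map $S\mapsto B(S)$ is computable.

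THEOREM 4.2. *For every computable program on $\Delta=\mathbb N$ that satisfies Assumption* 1.1*, there is $a\in(0,1)$ with the following property. Under the universal prior,* (2.7) *and* (2.8) *hold for every $N$ and every data set, with $\eta=a/(N(N+1))$.*

*Proof.* By (2.1), $\delta\in D(B)$ if and only if $B(B\cup\{\delta\})=B$, so membership in $D(B)$ is decidable. Hence $K_N$ is a transition matrix on $\Theta$ whose entries are rational and computable uniformly in $N$. The function

$$\sum_{N\ge1}\frac{\mathbf mK_N}{N(N+1)}$$

is therefore lower semicomputable and has sum at most 1. By Levin's theorem, it is at most $\mathbf m/a$ for some $a\in(0,1)$. Thus Theorem 2.4 applies for every $N$. Every data set has positive probability, so there are no exceptional data sets. □

Since one prior works for all $N$ and all computable programs, the sample size and the program may be chosen after inspecting the data. The choice of program is paid for through its constant $a$.

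## 5. A numerical example.

Section 5 of [8] encloses $N=500$ images, each described by 25 attributes, in a smallest box. Thirteen scenarios lie on the boundary of the box. With a uniform Dirichlet prior on the distribution of the complexity, that paper obtains a strong belief, conditional on the complexity, that the risk is below 7%.

Now start from any prior and modify it as in Theorem 4.1 with $\eta=0.01$. Inequality (2.7) gives

$$\mathrm P\{V_{\mathbb P}>0.12\mid\delta_1,\ldots,\delta_{500}\}\le\frac{e^{13}}{0.01\,L_{13}(0.12)}<10^{-4}$$

for almost every data set of complexity 13. The threshold is higher than 7%, but the statement remains valid after one has examined the box, its size and every image. Its evaluation uses only $N$, $s_N^*$ and $\eta$.

## 6. Conclusions.

Scenario certificates can be made conditional on arbitrary observations at the price of a factor $e$ in the confidence parameter per active scenario. Without a prior, they then hold for every distribution that is not strongly disfavored by the observed event. With a prior that gives some weight to the alternatives (2.2), they hold given the whole data set. In the worst case the price is exact on the exponential scale, and it raises the certifiable risk from $d/N$ to $\lambda^*d/N$.

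These results are consistent with the impossibility result of [8], since they do not assert conditional validity for every fixed distribution. The alternatives (2.2) have atoms, and the lower bound uses specially constructed programs. We leave open which structured programs admit a smaller price, and when alternatives with densities suffice.
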